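# A Short Proof That the Jacobian Rank Is the Dimension of a Network with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Heckerman, and Meek showed that the Jacobian of the map from the parameters of a Bayesian network to those of its observable variables has the same rank almost everywhere. They argued heuristically that this rank is the dimension that belongs in the Bayesian Information Criterion (BIC). We give short proofs of both statements. The first reduces to counting the zeros of a function of one variable. The second, which holds at almost every true parameter and for every prior density, follows by trapping the prior mass of a small ball between two measures on $\mathbb R^d$. We use no resolution of singularities, no stratification, and no description of the set of maximum likelihood values. The proofs cover discrete, Gaussian, and sigmoid networks together.

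## 1 Introduction

Bayesian methods for learning networks compare candidate structures by their marginal likelihoods. When some variables are hidden, these integrals are usually intractable, and it is common to replace them by the BIC. The classical justifications of the BIC (Schwarz, 1978; Haughton, 1988) assume a smooth model. Networks with hidden variables need not be smooth, and their parameters may be redundant.

Let $S$ be a network structure with parameters $\theta$, and let $W=g(\theta)$ be the parameters of its observable variables. The main result of Geiger, Heckerman, and Meek (1996), hereafter GHM, has two parts. Their Theorem 1 states that the Jacobian of $g$ has a constant rank $d$ almost everywhere. Their Eq. 10 proposes that, for a data set $D_N$ of $N$ cases,

$$\log p(D_N\mid S)=\log\sup_\theta p(D_N\mid\theta)-\frac d2\log N+R_N, \tag{1}$$

and they conjecture that the error $R_N$ is bounded. Some exceptional parameters must be excluded: Rusakov and Geiger (2002) found points of the naive Bayes model at which the coefficient of $\log N$ changes or a $\log\log N$ term appears.

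GHM prove the first part by symbolic elimination. The usual shorter argument picks a nonzero minor and then invokes the theorem that its zero set has measure zero. For polynomials, that theorem is proved by induction on the number of variables (see Okamoto, 1973). For analytic functions, Mityagin (2015) applies the implicit function theorem to derivatives of every order. We keep the minor, and replace the zero-set theorem by one integral in polar coordinates. Restriction to lines is a folklore device, and the saving in this part is modest.

The larger simplification is in the second part. The general route to Eq. 1 is Watanabe's (2009) expansion of the marginal likelihood, which rests on resolution of singularities. Drton and Plummer (2017) discuss how it reduces to the BIC at generic parameters. Alternatively, when the maximum likelihood values form a smooth ridge, one can apply Laplace's method along the ridge (Rusakov and Geiger, 2003). To make this second route a general theorem, one must control every component of the ridge. That includes the places where it runs to infinity or meets the boundary, at which a Dirichlet density may be unbounded. Our proof never examines the ridge. It gets a lower bound from one coordinate box, and an upper bound by discarding all but $d$ observable parameters.

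In Section 3, we reduce Eq. 1 to an estimate of the prior mass of small balls. In Section 4, we prove both parts of the main result. In Section 5, we obtain the exact rank of the binary naive Bayes model, which implies Theorem 2 of GHM. In Sections 6 and 7, we check that the same proofs apply to Gaussian and sigmoid networks.

## 2 Background

Consider first a network of discrete variables with positive conditional probabilities. After one entry is dropped from each conditional distribution, $\theta$ ranges over a convex open set $\Theta\subset\mathbb R^m$. Number the joint states of the observable variables $0,\dots,k$, and let $w_o$ be the probability of state $o$. Then $W=(w_1,\dots,w_k)=g(\theta)$ is a polynomial function of $\theta$. We write

$$J(\theta)=\frac{\partial W}{\partial\theta},\qquad d=\max_{\theta\in\Theta}\operatorname{rank}J(\theta).$$

Put $\eta_o=\log(w_o/w_0)$, and let $T$ be the vector of indicators of the states $1,\dots,k$. The observable distribution then has the exponential form

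$$p(o\mid\eta)=\exp\{\eta\cdot T(o)-\psi(\eta)\},$$

with $\psi(\eta)=\log(1+\sum_{o\ge1}e^{\eta_o})$. Our proof of Eq. 1 uses only the following properties.

**(A)** The set $\Theta$ is convex and open, and $g$ is real analytic.

**(B)** The observable distribution has exponential form, with $\eta$ in a convex open subset of $\mathbb R^k$. The function $\psi$ is smooth, $\nabla\psi=E_\eta T$, and $\nabla^2\psi=\operatorname{Cov}_\eta T$ is positive definite. The map $W\mapsto\eta$ is an analytic diffeomorphism.

In particular, $\theta\mapsto\eta(\theta)$ is analytic, and its Jacobian has the same rank as $J$.

The prior $\Pi$ is any probability distribution on $\Theta$ with a density, and $p(D_N\mid S)=\int p(D_N\mid\theta)\,d\Pi$. We denote by $\bar T$ the average of $T$ over the cases, and take Eq. 1 as the definition of $R_N$.

Beyond calculus and Markov's inequality, we use Lebesgue's differentiation theorem (Rudin, 1987, Chapter 7). It states that if a finite measure $\nu$ on $\mathbb R^d$ has a density $f$, then $\nu(B(y,r))/\operatorname{vol}B(y,r)\to f(y)$ as $r\to0$ for almost every $y$. Since $\nu$ gives no mass to the set where $f$ is zero or infinite,

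$$0<\lim_{r\to0}\frac{\nu(B(y,r))}{r^d}<\infty\qquad\text{for }\nu\text{-almost every }y. \tag{2}$$

## 3 Asymptotics Without Hidden Variables

We first derive the ordinary BIC in a form that will carry over unchanged to hidden variables. Fix $\theta_0\in\Theta$, and let

$$\eta_0=\eta(\theta_0),\qquad \tau_0=\nabla\psi(\eta_0),\qquad V(r)=\Pi\{\theta:|\eta(\theta)-\eta_0|<r\}.$$

Estimating a marginal likelihood through such masses is a standard technique (e.g., Ghosal et al., 2000; Watanabe, 2009, Chapter 7).

**Lemma 1** *Assume (A) and (B), and suppose that $V(r)/r^d$ lies between two positive constants for all small $r$. Then there are constants $C,\delta>0$ such that*

$$|R_N|\le C\,\bigl(1+N|\bar T-\tau_0|^2\bigr) \tag{3}$$

*for every $N\ge1$ and every data set with $|\bar T-\tau_0|\le\delta$.*

**Proof:** Because $V$ is nondecreasing and at most one, there are $c_1,c_2>0$ with $V(r)\ge c_1r^d$ for $0<r\le1$ and $V(r)\le c_2r^d$ for all $r>0$.

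With $u=\eta(\theta)-\eta_0$, the log likelihood ratio is

$$\ell(\theta)=\log\frac{p(D_N\mid\theta)}{p(D_N\mid\theta_0)}=N\bigl[(\bar T-\tau_0)\cdot u-K(u)\bigr],$$

where $K(u)=\psi(\eta_0+u)-\psi(\eta_0)-\tau_0\cdot u$. By Taylor's theorem, there are $a,b>0$ and $0<\varepsilon\le1$ with $2a|u|^2\le K(u)\le b|u|^2$ for $|u|\le\varepsilon$. Convexity then gives $K(u)\ge2a\varepsilon|u|$ for $|u|\ge\varepsilon$.

Set $\delta=a\varepsilon$, $z=\sqrt N|\bar T-\tau_0|$, and $\rho=\sqrt N|u|$. We obtain

$$-z\rho-b\rho^2\le\ell\le z\rho-2a\rho^2\le\frac{z^2}{4a}-a\rho^2\qquad\text{if }|u|\le\varepsilon,$$

$$\ell\le-\delta N|u|\le-\delta\rho\qquad\text{if }|u|\ge\varepsilon.$$

Since $\rho^2\ge\varepsilon\rho-1$, both cases give $\ell\le A-\delta\rho$, where $A=a+z^2/(4a)$. As $\ell(\theta_0)=0$, we have $0\le\sup\ell\le A$.

Let $I=\int e^\ell\,d\Pi$. Integrating over $\rho<\varepsilon$ gives a lower bound, and summing over the shells $j\le\rho<j+1$ gives an upper bound:

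$$c_1\varepsilon^d\,e^{-z-b}\;\le\;N^{d/2}I\;\le\;c_2\,e^A\sum_{j\ge0}(j+1)^de^{-\delta j}.$$

The series converges, and $R_N=\log(N^{d/2}I)-\sup\ell$. Eq. 3 follows. □

If no variable is hidden, the conditional probabilities $\theta$ are smooth functions of $\eta$. Then $d=m$, and the distances $|\theta-\theta_0|$ and $|\eta-\eta_0|$ are comparable whenever either is small. A continuous positive prior density therefore satisfies the hypothesis of the lemma, and we recover the usual BIC.

## 4 Asymptotics With Hidden Variables

With hidden variables, $\theta$ need not be determined by $\eta$, and the rank of $J$ may vary. The following is Theorem 1 of GHM, together with the analytic version that they state without proof in their Section 8.

**Theorem 1** *Let $g$ be a polynomial or real analytic map on a convex open set $\Theta\subset\mathbb R^m$. Then the rank of its Jacobian equals its maximum value $d$ almost everywhere.*

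**Proof:** We may assume $d\ge1$. Choose a $d\times d$ minor $\Delta$ and a point $\theta^*$ with $\Delta(\theta^*)\neq0$. The rank is $d$ outside the relatively closed set $Z=\{\Delta=0\}$. Each line through $\theta^*$ meets $\Theta$ in an interval, on which $\Delta$ is an analytic function of one variable that is not identically zero. Its zeros on that interval are isolated, hence countable. In polar coordinates about $\theta^*$,

$$\operatorname{vol}Z=\int_{|v|=1}\int_0^\infty\mathbf 1_Z(\theta^*+tv)\,t^{m-1}\,dt\,dv=0.\qquad\square$$

For a polynomial map we may take $\Theta=\mathbb R^m$, so convexity is no restriction in that case. Following GHM, we call $d$ the *regular rank*. We now show that it is the correct penalty.

**Theorem 2** *Let $S$ be a network satisfying (A) and (B), with regular rank $d$, and let the prior $\Pi$ have a density. For $\Pi$-almost every $\theta_0$, the conclusion of Lemma 1 holds. Consequently, the error $R_N$ in Eq. 1 is $O(1)$ whenever $\bar T=\tau_0+O(N^{-1/2})$, and it is bounded in probability when the cases are a random sample from $\theta_0$.*

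**Proof:** We verify the hypothesis of Lemma 1. If $d=0$, then $\eta$ is constant and $V=1$. Otherwise, apply the proof of Theorem 1 to $\eta(\theta)$. After renumbering, $\Delta=\det(\partial\eta_i/\partial\theta_j)_{i,j\le d}$ is nonzero almost everywhere. Put

$$y=(\eta_1,\dots,\eta_d),\qquad s=(\theta_{d+1},\dots,\theta_m).$$

The map $\theta\mapsto(y,s)$ has Jacobian determinant $\Delta$. By the inverse function theorem, $\{\Delta\ne0\}$ is covered by countably many open sets $U$, each mapped diffeomorphically onto a box on which $\eta$ has bounded derivatives. In these coordinates,

$$\frac{\partial\eta}{\partial(y,s)}=\begin{pmatrix}I_d&0\\ *&B\end{pmatrix},$$

and $B=0$ because the rank cannot exceed $d$. Thus, on $U$, $\eta$ is a Lipschitz function of $y$ alone, with some constant $L$.

Let $\nu$ be the image of $\Pi$ under $y$, and let $\nu_U$ be the image of the restriction of $\Pi$ to $U$. For $\theta_0\in U$ and $y_0=y(\theta_0)$,

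$$\nu_U\bigl(B(y_0,r/L)\bigr)\;\le\;V(r)\;\le\;\nu\bigl(B(y_0,r)\bigr). \tag{4}$$

The first inequality is the Lipschitz bound. The second holds because $|y-y_0|\le|\eta-\eta_0|$ throughout $\Theta$.

Both measures have densities. Indeed, if $E\subset\mathbb R^d$ has measure zero, then so does $E\times\mathbb R^{m-d}$. Hence $y^{-1}(E)$ meets each $U$ in a set of measure zero, and the sets $U$ cover almost all of $\Theta$. Therefore $\nu_U(E)\le\nu(E)=0$.

By Eq. 2, the outer terms of Eq. 4, divided by $r^d$, have finite positive limits for $\Pi$-almost every $\theta_0\in U$. As there are countably many sets $U$, Lemma 1 applies at $\Pi$-almost every $\theta_0$.

Finally, for a random sample from $\theta_0$, the mean of $N|\bar T-\tau_0|^2$ is $\operatorname{tr}\nabla^2\psi(\eta_0)$ for every $N$. By Markov's inequality, this quantity is bounded in probability, and $|\bar T-\tau_0|\le\delta$ with probability tending to one. □

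The upper bound in Eq. 4 is the step that replaces the geometry. The measure $\nu$ already includes the contributions of distant parts of the ridge, of singular points, and of the boundary. This is why we need neither a compact parameter space nor a bounded or continuous prior density.

When the prior density is positive, as every Dirichlet density is, the exceptional set has Lebesgue measure zero. The examples of Rusakov and Geiger (2002) show that it can be nonempty. Theorem 2 concerns true distributions that belong to the model, and its constants depend on $\theta_0$. At exceptional points, which matter when a network is compared with its submodels, Watanabe's theory is still needed.

## 5 Computations of the Rank

A polynomial map is defined on all of $\mathbb R^m$. By Theorem 1, its rank at any point is therefore a lower bound on the regular rank, even at a point where some probabilities vanish. Such points are often the easiest to compute with.

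For the binary naive Bayes model, Theorem 2 of GHM gives $2n\le d\le2n+1$, and they conjecture the upper value. This value is now known (see Geiger et al., 2001). The proof below uses an idea of Catalisano et al. (2002), which is to differentiate at point masses whose states differ in at least three coordinates.

**Theorem 3** *The naive Bayes model with a binary hidden root $H$ and $n\ge3$ binary features has regular rank $2n+1$.*

**Proof:** The $2n+1$ parameters are $t=p(H=0)$, $a_i=p(X_i=1\mid H=0)$, and $b_i=p(X_i=0\mid H=1)$. Let $e_i$ be the state whose only one is in position $i$, and let $\bar e_i$ be its complement. Then

$$w_{e_i}=t\,a_i\prod_{j\ne i}(1-a_j)+(1-t)(1-b_i)\prod_{j\ne i}b_j,$$

$$w_{0\cdots0}=t\prod_j(1-a_j)+(1-t)\prod_jb_j,$$

and $w_{\bar e_i}$ is obtained from $w_{e_i}$ by exchanging $a$ with $b$ and $t$ with $1-t$.

Differentiate at $a=b=0$, $t=1/2$. Since $n\ge3$, the second term of each displayed formula has at least two vanishing factors. Hence

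$$\mathrm dw_{e_i}=\tfrac12\,\mathrm da_i,\qquad \mathrm dw_{\bar e_i}=\tfrac12\,\mathrm db_i,\qquad \mathrm dw_{0\cdots0}=\mathrm dt-\tfrac12\sum_j\mathrm da_j.$$

These $2n+1$ differentials are independent. Theorem 1, applied on $\mathbb R^{2n+1}$, completes the proof. □

## 6 Gaussian Networks

A Gaussian network on $n$ variables can be written as $X=\alpha+BX+\xi$. Here $B$ holds the arc coefficients, and the components of $\xi$ are independent centered normal variables with variances $v_i>0$. The parameters $(\alpha,B,v)$ range over a convex open set.

Because the graph is acyclic, $G=(I-B)^{-1}=I+B+\dots+B^{n-1}$. Thus the mean $G\alpha$ and the positive definite covariance matrix $G\operatorname{diag}(v)G^{\top}$ are polynomials in the parameters. So are their observable parts $W=(\mu,\Sigma)$, which gives (A).

The nonsingular normal distributions satisfy (B), with $T$ listing the observations $o_i$ and the products $o_io_j$ for $i\le j$. Up to constant factors, $\eta$ lists the distinct entries of $\Sigma^{-1}\mu$ and $\Sigma^{-1}$. Theorems 1 and 2 therefore hold for Gaussian networks.

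## 7 Sigmoid Networks

In a sigmoid network, each variable is binary. Its conditional probability is $1/(1+e^{-x})$, where $x$ is an affine function of its parents whose coefficients are the parameters.

Here $\Theta=\mathbb R^m$, and each $w_o$ is a finite sum of products of positive analytic functions. This gives (A), and (B) holds as for any discrete network. Thus a sigmoid network has a regular rank, and Eq. 1 holds with this rank in the sense of Theorem 2.
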